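# A Tight Trade-off between Time and Message Size for Leader Election under Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the time needed to elect a leader depends on the message size when an oblivious adversary adds and removes nodes freely. Augustine, Kulkarni, Nakhe and Robinson elect a leader in $O(D\log n)$ rounds with high probability using $O(\log n)$-bit messages, where $n$ bounds the number of nodes present at once and $D$ bounds the flooding time. We show that any asymptotic saving in message size costs proportionally in time. For ids from $\{1,\dots,n^5\}$, $D\ge2$ and messages of $1\le b\le(\log n)/60$ bits, the optimal high-probability termination time is $\Theta(D\log^2 n/b)$, whether safety is required always or only with high probability. The optimal deterministic time is $\Theta(Dn\log n/b)$. For algorithms that never err, both lower bounds hold even if no other node has to learn who the leader is. If this weaker task may also produce two leaders with probability $n^{-1/2}$, we prove the high-probability bound up to a factor $O(\log(b+1))$, which is tight for constant $b$.

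## 1 Introduction

In Dynamic Leader Election [5, 1], nodes enter and leave a synchronous broadcast network and must replace their leader whenever it departs. At most $n$ nodes are present at a time. The only guarantee on the topology is that a flooded message reaches, within $D$ rounds, every node that stays that long. Against an oblivious adversary, Augustine et al. [1] solve the problem in $O(D\log n)$ rounds with high probability, and they give a matching lower bound for Las Vegas algorithms.

Their algorithm sends $O(\log n)$ bits per message, but their lower bound does not use the message size. It is therefore natural to ask whether shorter messages can achieve the same time. There is reason to hope so. In a static network, constant-size messages suffice for time $O(D+\log n)$ [4]. If only the edges change, flooding the largest id bit by bit takes $O(D\log n)$ rounds. Thus short messages cost at most one logarithmic factor, churn costs another, and a good algorithm might pay for both at once. For instance, it could advance many candidates together and keep its progress when some of them leave.

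We prove that the two factors multiply. Intuitively, about $\log n$ bits concerning a node must cross the network before that node can safely lead. These bits are wasted if it departs, and spreading them over many candidates does not help.

### 1.1 Our Main Results

Let ids come from $\{1,\dots,n^5\}$, the range used in [1], and let $D\ge 2$ and $1\le b\le(\log n)/60$. Let $\delta$ be the allowed probability that a given node finds no leader in time.

1. We determine the optimal termination time of Las Vegas algorithms with $b$-bit messages (Theorems 1 and 4).

   | Failure probability | Optimal time |
   |---|---|
   | $\delta=1/2$ | $\Theta\big(D\log^2 n/(b\log\log n)\big)$ |
   | $\delta=1/n$ | $\Theta(D\log^2 n/b)$ |
   | $\delta=0$, or deterministic | $\Theta(Dn\log n/b)$ |

   The lower bounds already apply to the time until *some* node calls itself leader. They are not caused by having to announce the leader's id.

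2. The first two rows remain true for Monte Carlo algorithms that violate safety with probability at most $n^{-1/2}$ (Theorems 2 and 3). Hence the $O(D\log n)$ time of [1] is attainable only with $\Omega(\log n)$-bit messages.

3. Suppose we require only that two leaders coexist with probability at most $n^{-1/2}$. Producing a leader with high probability still takes $\Omega\big(D\log^2 n/(b\log(b+1))\big)$ rounds (Theorem 3). This is tight for constant $b$. We do not know whether the factor $\log(b+1)$ can be removed for this weakest task.

### 1.2 Other Related Work

Chung, Robinson and Welch introduced the problem [5] and proved a deterministic bound of $\Theta(Dn)$ [6]. To our knowledge, their $\Omega(Dn)$ and the $\Omega(D\log n)$ of [1] were the best lower bounds even for one-bit messages. We raise each by a factor of order $(\log n)/b$.

In static networks, Casteigts et al. [4] show that deterministic election takes $\Theta(D+\log n)$ bit rounds. The logarithmic term is already needed for two nodes [7]. Blanc, Di Luna and Viglietta [3] study one-bit communication in anonymous dynamic networks and prove a counting lower bound for computing the set of inputs. Jahja, Yu and Zhao [8] prove lower bounds under oblivious adversaries when the diameter is unknown. The node set is fixed in all of these works.

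We borrow several ideas. Random departures at regular intervals come from [1]. Our union bounds treat a transcript as short advice about many random values, in the spirit of [9]. Theorem 3 uses tools from the information complexity of set disjointness [2]: Hellinger distance, cut-and-paste, and an auxiliary choice that makes the parties conditionally independent. Our algorithm combines random ranks and a preference for older nodes, as in [1], with the standard digit-by-digit computation of a maximum (see, e.g., [3]).

Section 2 gives the model, Section 3 the lower bounds, and Section 4 the matching algorithm.

## 2 Preliminaries

### 2.1 System Model

We use the model of [1] with the message size as a parameter. A network is a sequence of undirected graphs $G^r=(V^r,E^r)$, $r\ge1$. Each node is present during one interval of rounds. It has a private random tape and a distinct id from $\{1,\dots,n^5\}$, and it knows $n$, $D$, $b$ and the round number.

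In each round the graph is updated, then the nodes compute, and then each node broadcasts at most $b$ bits. A node receives the multiset of its neighbors' messages and can use it from the next round on. We put $\beta=b+1$. Counting silence, there are $2^\beta$ possible broadcasts.

A message is *flooded* if every node that holds it rebroadcasts it in every round until that node leaves. A network is *admissible* if:

- $|V^r|\le n$ for all $r$; and
- a flood started in round $r$ by any node of $V^r$ reaches, by round $r+D$, every node that is present throughout $[r,r+D]$.

The second condition applies even if the sender leaves, and all our constructions satisfy it in this strong form. The adversary fixes an admissible network, including its ids, independently of the tapes.

Logarithms are binary, and $n$ exceeds a sufficiently large absolute constant.

### 2.2 Dynamic Leader Election

Each node $u$ has a variable $\mathrm{leader}_u$, initially $\bot$, that can hold an id. There are three *safety* conditions.

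- **Agreement.** In each round, all variables of present nodes that differ from $\bot$ are equal.
- **Validity.** If $u$ sets $\mathrm{leader}_u$ to $v\ne u$ in round $r$, then $v$ was present with $\mathrm{leader}_v=v$ in some round of $[r-D-1,r]$.
- **Stability.** A variable that holds $v$ changes only after $v$ has left.

An algorithm is *Las Vegas* if it is safe with probability 1 on every admissible network. We call it *Monte Carlo* if it is safe with probability at least $1-n^{-1/2}$ on every admissible network.

An algorithm has *termination time $T$ with failure probability $\delta$* if the following holds for every admissible network, every round $r$ and every node $u$ present throughout $[r,r+T]$: the probability that $\mathrm{leader}_u=\bot$ during this whole interval is at most $\delta$.

A node $u$ *declares* when it sets $\mathrm{leader}_u=u$. A *clash* occurs if two nodes that have declared are present in the same round. Agreement and stability exclude clashes. By validity, all variables equal $\bot$ until some node declares.

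## 3 Lower Bounds on Termination Time

### 3.1 The Adversary

All long-lived nodes will communicate through short-lived intermediaries. Let $s_t=1+(t-1)(D-1)$. A *relay network with $N$ phases* has three kinds of nodes.

- *Cores* enter in round 1. Each leaves at the end of one of the rounds $s_1,\dots,s_{N-1}$, or never. A core is *active* in phase $t$ if it is present in round $s_t$.
- In round $s_t$, $t\le N$, each active core is adjacent to a new node, its *relay*. The relay leaves at the end of round $s_t+1$.
- In round $s_t+1$ the *hubs* of phase $t$ enter, and each relay of phase $t$ is adjacent to at least one of them. In round $s_t+2$ these hubs are adjacent to all present cores, and then they leave.

After round $s_N$ the cores form a clique. There are no other edges. Phases overlap when $D\le3$. Relays and hubs are called *helpers*. Only in Lemma 4 do we give a core a second relay in one phase.

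**Observation 1.** *A relay network with at most $n$ nodes in each round is admissible.*

*Proof.* Helpers stay for two rounds and $D\ge2$, so floods need only reach cores. A flood started by a helper of phase $t$ reaches them by round $s_t+2$. A core that starts a flood in round $r\le s_N$ is still present in the first round $s_t\ge r$, and $s_t+2\le r+D$. Later floods use the clique. ∎

The *reply* of a hub is its message in round $s_t+2$. The *transcript* $\Pi$ lists the replies by phase and hub. Its length is counted in phases. Let $X_v$ consist of the ids and tapes of core $v$ and of its relays. A helper never gets to use what it receives in its second round. This gives the following.

**Observation 2.** *The behavior of a core $v$ through round $s_t$, and that of its relay in phase $t$, are determined by $X_v$ and $\Pi_{<t}$. The behavior of a hub is determined by its id, its tape and the messages of the adjacent relays.*

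> **Algorithm 1: Strategy of the adversary**, with parameters $m,k,\ell,q$.
>
> 1. Prepare $m$ cores and $N=k\ell$ phases, grouped into $k$ *epochs* of $\ell$ phases.
> 2. Before epoch $j$, perform *cull* $j$: keep each remaining core independently with probability $q$. The others leave at the end of round $s_{(j-1)\ell}$, or never enter if $j=1$.
> 3. Choose the ids and the edges between relays and hubs independently of the culls, as specified in each subsection.

A *survivor* is a core kept at every cull. We will always have $\ell=\Theta((\log n)/b)$. For $k\ge2$, keeping a survivor leaderless through round $s_N$ therefore gives a lower bound of
$$s_N-1=\Omega(kD\log n/b).\tag{1}$$
By averaging, a failure probability obtained against this random adversary is also obtained on one fixed network.

The adversary cannot see which cores are about to win, but it may remove them by luck. To quantify this, a *marking rule* marks some of the remaining cores before each cull. It may depend on the earlier culls and on all randomness other than the culls. Let $F$ be the total number of marks. Let $K$ be the event that every marked core is removed by the cull for which it is marked. Let $\Pr^*$ be the law of the modified experiment in which marked cores are removed with certainty.

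**Lemma 1.** *For every event $A$, we have $\Pr[A\cap K]=\mathbb E^*[\mathbf 1_A(1-q)^F]$.*

*Proof.* Fix all randomness other than the culls. The law $\Pr^*$ is supported on $K$. For a sequence of cull outcomes in $K$, the two probabilities differ by one factor $1-q$ per mark. ∎

### 3.2 Las Vegas Algorithms

In this subsection we assume only that clashes have probability 0. Set
$$m=\lfloor n/7\rfloor,\qquad \ell=\lfloor(\log n)/(4\beta)\rfloor,$$
and let $k\ge1$ and $q\in(0,1)$ satisfy $mq^k\ge8k$. Then $N\le n\log n$.

A *player* is a tuple of $N+1$ ids, one for a core and one for each of its relays. Prepare $m$ classes of $n^2$ players each. For each phase, prepare two pools of $n^2$ ids, one for a *left* hub and one for a *right* hub. All these ids can be distinct, since $mn^2(N+1)+2Nn^2\le n^5$.

A relay network with $N$ phases is *standard* if it uses at most one player from each class, takes its two hubs per phase from their pools, and joins every relay to both hubs. The adversary builds a standard network by choosing independently and uniformly from each class and each pool.

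Attach a tape to every id. There are finitely many relay networks with at most $N$ phases. Almost surely, therefore, the tapes cause no clash in any admissible one. We fix such tapes, so that executions are deterministic.

**Lemma 2.** *Let $\pi$ be a transcript of length $t-1<N$. Across all standard networks with $\Pi_{<t}=\pi$, at most one id occurs in each of the following four roles:*

- *a core that is active in phase $t$ and has declared by round $s_t$;*
- *a relay of phase $t$ that declares;*
- *a left hub of phase $t$ that declares;*
- *a right hub of phase $t$ that declares.*

*Proof.* Suppose that $\mathcal G$ and $\mathcal G'$ both produce $\pi$ and have different ids in the same role. We build a relay network with $t$ phases, in which a player is active whenever it is active in $\mathcal G$ or in $\mathcal G'$.

In each phase, use the left hub of $\mathcal G$, joined to the relays that occur in $\mathcal G$, and the right hub of $\mathcal G'$, joined to the relays that occur in $\mathcal G'$. If the two offending nodes are hubs, use those two hubs in phase $t$ instead, each joined to the relays of its own network. At most $6m+4\le n$ nodes are present at a time, so the new network is admissible.

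It produces $\pi$, by induction on the phases. Indeed, if the transcript agrees with $\pi$ so far, then by Observation 2 each hub hears what it heard in its own network, and it gives the same reply. Applying Observation 2 once more, both offending nodes declare. They are present together in round $s_t$, $s_t+1$ or $s_t+2$, according to their role. This is a clash. ∎

Call a player *dangerous for $\pi$* if it owns the core id or the relay id in Lemma 2. For $\pi$ of length $(j-1)\ell$, let $\Lambda(\pi)$ be the set of players that are dangerous for $\pi$ or for an extension of $\pi$ of length less than $j\ell$. Then
$$|\Lambda(\pi)|\le 2\sum_{i=0}^{\ell-1}4^{\beta i}\le4^{\beta\ell}\le\sqrt n .$$
The map $\Lambda$ does not depend on the adversary's choices. Before cull $j$, mark the remaining cores whose players belong to $\Lambda(\Pi_{\le(j-1)\ell})$.

**Lemma 3.** $\Pr^*[F\ge k]\le e/n$.

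*Proof.* There are at most $4^{\beta k\ell}\le n^{k/2}$ full transcripts. For each of them, the $k$ associated sets $\Lambda$ contain at most $k\sqrt n$ players in total. Any $k$ given players are all chosen with probability at most $n^{-2k}$. So the probability that the sets of *some* transcript contain $k$ chosen players is at most
$$n^{k/2}\,(e\sqrt n)^k\,n^{-2k}=(e/n)^k.$$
Outside this event we have $F<k$, whichever transcript occurs. ∎

**Theorem 1.** *Let $D\ge2$ and $1\le b\le(\log n)/60$, and consider a $b$-bit algorithm for which clashes have probability 0. With the parameters above, with probability at least $\frac34(1-q)^k$ there is a survivor and no node declares through round $s_N$. In particular, every Las Vegas algorithm has termination time*

- $\Omega\big(D\log^2 n/(b\log\log n)\big)$ *for* $\delta=1/2$,
- $\Omega(D\log^2n/b)$ *for* $\delta=1/n$,
- $\Omega(Dn\log n/b)$ *for* $\delta=0$.

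*Proof.* We work under $\Pr^*$. A core that declares in a round $r\le s_N$ is active in the first phase $t$ with $s_t\ge r$. Its player is then dangerous for $\Pi_{<t}$, so it was removed before the epoch containing $t$, a contradiction. For the same reason no relay declares.

The hub ids of phase $t$ are independent of $\Pi_{<t}$. By Lemma 2, the probability that some hub declares is at most $2N/n^2$.

Toss all $k$ cull coins of every core in advance. The number of cores whose coins all say "keep" is binomial with mean $\mu=mq^k\ge8k$. By Chebyshev's inequality, it is less than $k$ with probability at most $\mu/(7\mu/8)^2\le8/49$. If it is at least $k$ and $F<k$, then there is a survivor.

Hence, with $\Pr^*$-probability at least $1-8/49-e/n-2N/n^2\ge3/4$, the desired event holds together with $F<k$. Lemma 1 and averaging over the tapes give the first claim.

The three bounds follow from (1) with the following choices, each of which satisfies $mq^k\ge8k$.

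- For $q=1/\log^2n$ and $k=\lfloor\log n/(4\log\log n)\rfloor$, the probability is at least $3/4-o(1)$.
- For $q=1/2$ and $k=\lfloor(\log n)/2\rfloor$, it is at least $\frac34n^{-1/2}$.
- For $k=\lfloor m/16\rfloor$ and $q=2^{-1/k}$, it is positive. ∎

### 3.3 Monte Carlo Algorithms

The network built in Lemma 2 depends on the tapes, so it does not contradict a small positive error probability. For the rest of Section 3 we assume that the clash probability is at most $n^{-1/2}$ on every admissible network. We set
$$m=\lfloor n^{1/52}\rfloor,\qquad\lambda=\log m,\qquad\ell=\lfloor\lambda/\beta\rfloor,\qquad k\le\lambda .$$
Note that $2\le\beta\le\lambda$ and $2^{\beta\ell}\le m$.

Every node now receives an independent uniform id, so the $X_v$ are independent and identically distributed. Our networks have at most $n$ nodes in total, and so two ids coincide with probability at most $n^{-3}$. Executions remain well defined when that happens. For every topology below, averaging over ids and tapes gives
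$$\Pr[\text{clash}]\le n^{-1/2}+n^{-3}\le4m^{-26}.\tag{2}$$

**Lemma 4.** *With at most four hubs per phase, the probability that some helper declares is at most $1/m$.*

*Proof.* Fix the topology and a helper. Add a copy of the helper with the same lifetime and neighbors, but with its own id and tape. In their first round the two receive the same multiset. This multiset has the same law as before and is independent of their ids and tapes. Given the multiset, they declare independently with the same probability $p$. By (2), $\mathbb E[p^2]\le4m^{-26}$, so $\mathbb E[p]\le2m^{-13}$. There are at most $(m+4)N$ helpers. ∎

For the full problem we can use the fact that followers must name their leader.

**Theorem 2.** *Let $D\ge2$ and $1\le b\le(\log n)/60$. Every $b$-bit Monte Carlo algorithm for Dynamic Leader Election with failure probability $\delta\le n^{-1/100}$ has termination time $\Omega(D\log^2n/b)$.*

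*Proof.* Use one hub per phase, $q=1/2$ and $k=\lfloor\lambda/4\rfloor$.

For a transcript $\pi$ of length $t<N$, let $f(X_w,\pi)$ be the first id, if any, that core $w$ assigns to its variable through round $s_{t+1}$, assuming that it stays and that the transcript begins with $\pi$. Put $t_j=\min(j\ell+2,N-1)$. Let $B_j(X_w,\pi)$ be the set of values $f(X_w,\pi')$, where $\pi'$ ranges over the extensions of $\pi_{\le(j-1)\ell}$ to length $t_j$. Then $|B_j|\le2^{\beta(\ell+2)}\le m^3$.

Before cull $j$, mark a remaining core $v$ if its id lies in $B_j(X_w,\Pi)$ for one of the other $m-1$ cores $w$.

*There are few marks.* For a fixed full transcript $\pi$, draw an arc $w\to v$ if $w\ne v$ and the id of $v$ lies in $\bigcup_jB_j(X_w,\pi)$. If $2k$ cores have incoming arcs, select one such arc for each of them. The directed cycles among the selected arcs are disjoint and have length at least two. Deleting one arc per cycle leaves at least $k$ arcs with distinct heads and no directed cycle.

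A fixed set of $k$ such arcs is present with probability at most $(km^3/n^5)^k$, as we see by revealing the $X_v$ in topological order. There are at most $m^k$ transcripts and at most $m^{2k}$ sets of $k$ arcs. Hence
$$\Pr{}^*[F\ge2k]\le(km^6/n^5)^k\le1/2.$$
By Lemma 1, $\Pr[K]\ge2^{-2k-1}\ge m^{-1/2}/2$.

*A survivor has no leader.* Except with probability $3/m$, the ids are distinct, the execution is safe, no helper declares, and there are at least two survivors. Here we use Lemma 4, and a Chernoff bound with mean $m2^{-k}\ge m^{3/4}$. Assume that all of this holds together with $K$.

Suppose that the first assignment of a survivor $w$ occurs in a round $r\le s_N$ and names $v\ne w$. By validity, $v$ is a core that is present in some round from $r-D-1$ on. Let $j$ be the last epoch in which $v$ is active. Then $r\le s_{j\ell}+D+1\le s_{j\ell+3}$, and so $r\le s_{t_j+1}$. Thus the id of $v$ lies in $B_j(X_w,\Pi)$. This means that $v$ was marked before cull $j$ and yet kept, contrary to $K$.

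So a survivor can leave the state $\bot$ by round $s_N$ only by declaring, and at most one survivor does so. Consequently one of the first two survivors is leaderless through round $s_N$, and this happens with probability at least $m^{-1/2}/3$. On some fixed network, some fixed survivor therefore fails with probability at least $m^{-1/2}/6>n^{-1/100}$. Now apply (1). ∎

### 3.4 Monte Carlo Algorithms That Need Not Name the Leader

We now assume nothing beyond the clash bound. The plan is to show that a core with little influence on the transcript cannot tell whether it has a twin. A hub could make every core influential by replying with a hash of all that it hears. We prevent this with random edges.

Each phase has two left hubs and two right hubs, numbered $h=1,\dots,4$. On each side, each relay is joined to a uniformly chosen *primary* hub, and to the other hub with probability $1/2$. All these choices are independent. Assume that $q\le1/2$ and $q^k\ge m^{-1/2}$.

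Let $\mathcal F_t$ record all the $X_v$, the culls before phase $t$, the primary choices through phase $t$, and $\Pi_{<t}$. Given $\mathcal F_t$, the four replies of phase $t$ are independent, because they depend on different hubs and on disjoint sets of non-primary edges.

Let $\rho_{t,h}$ be the conditional law of the reply $M_{t,h}$ of hub $h$. For an active core $v$, let $\sigma^v_{t,h}$ be the law obtained when the edge between the relay of $v$ and hub $h$ is forced to be absent. For a given transcript, $\sigma^v_{t,h}$ does not depend on $X_v$. Put
$$d(p,p')=\sum_y\Big(\sqrt{p(y)}-\sqrt{p'(y)}\Big)^2,\qquad H^v_{t,h}=d(\rho_{t,h},\sigma^v_{t,h}).$$
We omit indices when they are clear. A reply $M$ *exposes* $v$ if $\rho(M)>4\sigma^v(M)$. Let $I^v_{t,h}$ be the indicator of this event. Set $Y^v_{t,h}=1$ if the reply exposes $v$, and $Y^v_{t,h}=\rho(M)/\sigma^v(M)$ otherwise.

**Lemma 5.** *For every phase $t$ and hub $h$:*

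1. *Given all of $\mathcal F_t$ except the primary choices of phase $t$, we have $\mathbb E\sum_{v\text{ active}}H^v\le8\beta$.*
2. *For active $v$, we have $\mathbb E[I^v\mid\mathcal F_t]\le4H^v$ and $\mathbb E[Y^v\mid\mathcal F_t]\le1+9H^v$.*

*Proof.* (1) Let $a^v$ be the law of the reply when the edge of $v$ is forced to be present. Condition on $\mathcal F_t$, and let $O$ be the set of active cores for which $h$ is not primary. Their edge indicators are independent. Hence the mutual informations between the individual indicators and the reply sum to at most the entropy of the reply, which is at most $\beta$ nats.

For $v\in O$ we have $\rho=(a^v+\sigma^v)/2$. By the standard inequality $\mathrm{KL}(p\|p')\ge d(p,p')$ and the triangle inequality for $\sqrt d$, the mutual information for $v$ is
$$\tfrac12\mathrm{KL}(a^v\|\rho)+\tfrac12\mathrm{KL}(\sigma^v\|\rho)\ge\tfrac14d(a^v,\sigma^v).$$
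So $\sum_{v\in O}d(a^v,\sigma^v)\le4\beta$. The value $d(a^v,\sigma^v)$ does not depend on the primary choice of $v$ itself, which puts $v$ into $O$ with probability $1/2$. The sum over all active $v$ therefore has expectation at most $8\beta$. Finally, $H^v\le d(a^v,\sigma^v)$, because $\rho$ lies coordinatewise between $a^v$ and $\sigma^v$.

(2) A symbol that exposes $v$ satisfies $\rho\le4(\sqrt\rho-\sqrt\sigma)^2$. This gives the first bound. For the second, discard the symbols with $\rho=\sigma=0$, and let $U$ be the set of remaining symbols that do not expose $v$. Then
$$\mathbb E[Y^v\mid\mathcal F_t]=\sum_U\frac{\rho^2}{\sigma}+1-\rho(U)=1+\sum_U\frac{(\rho-\sigma)^2}{\sigma}+\rho(U)-\sigma(U).$$
Since $\rho>\sigma$ outside $U$, we have $\rho(U)\le\sigma(U)$. On $U$ we have $(\rho-\sigma)^2/\sigma\le9(\sqrt\rho-\sqrt\sigma)^2$. ∎

Write $\mathrm{ep}(t)$ for the epoch of phase $t$. A core $v$ that remains just before cull $j$ has the *score*
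$$S_v(j)=\sum_{t\le(j-1)\ell}\ \sum_{h=1}^4\Big(13H^v_{t,h}+I^v_{t,h}\,\big(\beta+j-\mathrm{ep}(t)\big)\Big).$$
We mark $v$ if $S_v(j)>\lambda$. Marks use no future edges or hubs, so Lemma 5 also holds under $\Pr^*$.

**Lemma 6.** $\Pr[K]\ge(1-q)^{500\beta k}$.

*Proof.* Work under $\Pr^*$. Let $J_v$ be the cull that removes $v$, with $J_v=k+1$ for survivors. Then $\lambda F\le\sum_vS_v(J_v)$. Given any history through a phase $t$ in which $v$ is active, $J_v-\mathrm{ep}(t)$ has expectation at most $1/(1-q)\le2$. By Lemma 5 and $\beta\ge2$,
$$\lambda\,\mathbb E^*F\le4N\cdot8\beta\,\big(13+4(\beta+2)\big)\le500\beta^2k\ell\le500\beta k\lambda .$$
The claim follows from Lemma 1 and Jensen's inequality. ∎

We return to the true law $\Pr$. Define
$$W^v_h(t)=\prod_{i\le t}Y^v_{i,h}\exp(-9H^v_{i,h}),$$
where the product runs over the phases in which $v$ is active. By Lemma 5, this is a nonnegative supermartingale that starts at 1. By the maximal inequality,
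$$\Pr\big[W^v_h(t)>m^2\text{ for some }v,h,t\big]\le4/m.\tag{3}$$

Let $E_{v,j}$ be the event that $v$ is active in epoch $j$, that $S_v(j)\le\lambda$, that $W^v_h((j-1)\ell)\le m^2$ for all $h$, and that $v$ has declared by round $s_{j\ell}$.

**Lemma 7.** $\Pr[E_{v,j}]\le2m^{-3}$.

*Proof.* Let $\omega$ consist of all culls, all primary choices and all $X_w$ with $w\ne v$. Fix a value of $\omega$ for which $v$ is active in epoch $j$. Given $X_v=x$, a transcript $\pi$ of length $j\ell$ has probability $L(\pi,x)R(\pi,x)$. Here $L$ is the product of the values $\rho_{t,h}(\pi_{t,h})$ over the left hubs, and $R$ is the same product over the right hubs.

*Predicting the transcript without $x$.* Put $\eta_t=2^{\mathrm{ep}(t)-j}$ and
$$\hat\rho_{t,h}(y)=(1-\eta_t)\,\sigma^v_{t,h}(y)+\eta_t2^{-\beta}.$$
Let $\hat L(\pi)$ and $\hat R(\pi)$ be the corresponding products. They do not depend on $x$, and $\sum_\pi\hat L(\pi)\hat R(\pi)=1$.

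Fix $h$. On $E_{v,j}$, we bound the ratios $\rho/\hat\rho$ at the actual replies.

- In epoch $j$ each ratio is at most $2^\beta$, so their product is at most $m$.
- At an earlier reply that exposes $v$, the ratio is at most $2^{\beta+j-\mathrm{ep}(t)}$, and $Y=1$.
- At any other earlier reply, it is at most $Y/(1-\eta_t)\le4^{\eta_t}Y$, because $\eta_t\le1/2$.

Over the earlier phases we have $\sum\eta_t\le\ell$, so $\prod4^{\eta_t}\le m$. We also have $\prod Y\le m^2e^{9\sum H}\le m^22^{13\sum H}$. The product of all ratios for $h$ is therefore at most $m^42^{S_v(j)}\le m^5$. Thus, on $E_{v,j}$,
$$L\le m^{10}\hat L\qquad\text{and}\qquad R\le m^{10}\hat R.\tag{4}$$

*Splitting the core.* Let $\chi(\pi,x)$ indicate that a core with $X_v=x$ declares by round $s_{j\ell}$ on transcript $\pi$. Define
$$c_L(\pi)=\mathbb E_x[\chi L],\qquad c_R(\pi)=\mathbb E_x[\chi R],\qquad g(\pi)=\Pr[E_{v,j},\ \Pi_{\le j\ell}=\pi\mid\omega].$$
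By (4), $g\le m^{10}\hat R\,c_L$ and $g\le m^{10}\hat L\,c_R$. Taking the geometric mean and applying Cauchy–Schwarz, we get
$$\Pr[E_{v,j}\mid\omega]\le m^{10}\sum_\pi\sqrt{\hat L\hat R\,c_Lc_R}\le m^{10}\Big(\sum_\pi c_Lc_R\Big)^{1/2}.\tag{5}$$

Now add a core $v'$ with the same lifetime as $v$ and with an independent $X_{v'}$. The relays of $v$ keep their edges to left hubs, and the relays of $v'$ take over the edges to right hubs. Every relay still has a hub, so this is a relay network. Its topology is independent of the ids and tapes.

Given $\omega$, $X_v=x$ and $X_{v'}=x'$, the new network produces $\pi$ with probability $L(\pi,x)R(\pi,x')$. Hence $\sum_\pi c_Lc_R$ is the probability, given $\omega$, that both $v$ and $v'$ declare by round $s_{j\ell}$. That is a clash. We average (5) over $\omega$ and use Jensen's inequality and (2) to obtain $\Pr[E_{v,j}]\le m^{10}\cdot2m^{-13}$. ∎

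**Theorem 3.** *Let $D\ge2$ and $1\le b\le(\log n)/60$, and consider a $b$-bit algorithm whose clash probability is at most $n^{-1/2}$ on every admissible network. Each of the following holds on some admissible network in which some node is present in all rounds.*

1. *With probability $1-o(1)$, no node declares in the first $\Omega\big(D\log^2n/(b\log\log n)\big)$ rounds.*
2. *With probability greater than $n^{-1/100}$, no node declares in the first $\Omega\big(D\log^2n/(b\log(b+1))\big)$ rounds.*

*Proof.* Suppose that $K$ holds, that the event in (3) does not, and that a core declares by round $s_N$. Then some $E_{v,j}$ holds. By Lemma 7, these events have total probability at most $2k/m^2\le1/m$. A helper declares with probability at most $1/m$. The probability that two ids coincide or that no core survives is at most $n^{-3}+e^{-\sqrt m}\le1/m$.

By Lemma 6 and (3), with probability at least
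$$(1-q)^{500\beta k}-7/m$$
the ids are distinct, there is a survivor, and no node declares through round $s_N$.

For the first claim, take $q=\lambda^{-3}$ and $k=\lfloor\lambda/(6\log\lambda)\rfloor$. Then $500\beta kq=o(1)$. For the second, take $q=1/(1000\beta)$ and $k=\lfloor\lambda/(2\log(1000\beta))\rfloor$. Then $(1-q)^{500\beta k}\ge2^{-k}\ge m^{-1/2}$. Both choices satisfy $q^k\ge m^{-1/2}$, and (1) gives the stated times. ∎

## 4 Dynamic Leader Election with Short Messages

We now match the lower bounds with a Las Vegas algorithm that works for every $b\ge1$.

Time is divided into *slots* of $D+1$ rounds. In the first round of a slot, a node may *input* a $b$-bit number. In each round, every node broadcasts the largest number that it has input or received in the current slot, or 0 if there is none. The *output* of the slot is the largest input, or 0 if there is none. The largest input is flooded, so every node present throughout the slot learns the output.

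A *key* is a triple (class, rank, id), with class in $\{0,1,2\}$ and rank in $\{1,\dots,n^2\}$. Keys are ordered lexicographically and written as $w=O(\lceil(\log n)/b\rceil)$ digits of $b$ bits. A *frame* consists of $w+2$ slots, and its *members* are the nodes present in its first round. Other nodes only forward messages. Each node has a flag *senior*, initially false.

> **Algorithm 2: One frame at a member $u$**, for as long as $u$ is present.
>
> 1. Draw a uniform rank. In the first slot, input 1 if senior. If the output is 0, become senior permanently.
> 2. Take class 2 if $\mathrm{leader}_u=u$, otherwise class 1 if senior, and otherwise class 0. In the $i$th of the next $w$ slots, input digit $i$ of the key, provided that its earlier digits equal the earlier outputs of this step. Let $\kappa$ be the string of these $w$ outputs, and let $z$ be its id field.
> 3. In the first round of the last slot: if the key of $u$ equals $\kappa$, set $\mathrm{leader}_u\gets u$ and input 1. Otherwise, if $\mathrm{leader}_u\ne z$, set $\mathrm{leader}_u\gets\bot$.
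> 4. In the first round of the next frame: set $\mathrm{leader}_u\gets z$ if the last output was 1, and $\mathrm{leader}_u\gets\bot$ otherwise.

A frame *succeeds* if its last output is 1. If the holder of the largest key is still present at step 3, then $\kappa$ is its key and the frame succeeds.

**Lemma 8.** *Every execution of Algorithm 2 is safe.*

*Proof.* Variables change only in steps 3 and 4, which all present members execute simultaneously. After either step, every variable is $z$ or $\bot$. This proves agreement.

A node adopts another node $z$ only in step 4 of a successful frame. This is exactly $D+1$ rounds after $z$ set $\mathrm{leader}_z=z$, which proves validity.

When a node $v$ declares, its frame succeeds with $z=v$. In each later frame in which $v$ reaches step 3, it holds the only key of class 2, so that frame also succeeds with $z=v$. Hence no variable that holds $v$ changes while $v$ is present. This proves stability. ∎

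**Lemma 9.** *Let $u$ be present during $2k+1$ consecutive frames and in the following round. The probability that all these frames fail is at most $\exp(-kn^{-1/k}/2)$. For $k=n$, one of them succeeds regardless of the ranks.*

*Proof.* Let $A_f$ be the set of senior nodes present at the start of frame $f$, or the set of all members if there are none. These sets depend only on the network. The set $A_{f+1}$ consists of the nodes of $A_f$ that are still present, unless none is left.

Number the given frames $0,\dots,2k$. If some node of $A_1$ is present at the start of frame $k+1$, put $a=1$. Otherwise there is a frame $a$ with $2\le a\le k+1$ in which $A_a$ consists of all members, including $u$. In both cases
$$A_a\supseteq A_{a+1}\supseteq\dots\supseteq A_{a+k}\ne\emptyset .$$

Let $a\le f<a+k$, and condition on any history in which frame $f-1$ failed. Then no node has class 2. Frame $f$ therefore succeeds if the node of $A_f$ with the largest pair (rank, id) belongs to $A_{f+1}$. All ranks are distinct with probability at least $1/2$, so by symmetry this has probability at least $|A_{f+1}|/(2|A_f|)$.

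The $k$ ratios $|A_{f+1}|/|A_f|$ have product at least $1/n$. By the AM–GM inequality, their sum is at least $kn^{-1/k}$. This gives the first claim. For $k=n$, two consecutive sets in the chain are equal, and the corresponding frame succeeds if its predecessor failed. ∎

After a successful frame, every member that is still present has a leader. We apply Lemma 9 with $k=\lceil2\log n/\log\log n\rceil$, with $k=\lceil4\log n\rceil$, and with $k=n$. The failure probabilities are $o(1)$, at most $1/n$, and $0$, respectively. In the last case all ranks can be fixed.

**Theorem 4.** *Let $D,b\ge1$ and $B=\lceil(\log n)/b\rceil$. Algorithm 2 is a Las Vegas algorithm for Dynamic Leader Election with $b$-bit messages. Its termination time is $O(DB\log n/\log\log n)$ for $\delta=1/2$, $O(DB\log n)$ for $\delta=1/n$, and $O(DBn)$ for $\delta=0$. The last bound is also attained deterministically.*
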